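\documentclass[runningheads]{llncs}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{amssymb,amsmath}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calT}{{\cal T}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\veczero}{\mathbf{0}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}

\title{Competitive Analysis of Online Integer Programs and Balanced Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Integer Programs and Balanced Clustering}
\institute{}
\maketitle

\begin{abstract}
In an online integer program, an algorithm keeps one option selected in each of
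$N$ blocks, so that the $d$-dimensional integer vectors of the selected options
sum to a point of a target set. Options arrive and expire, the target set may
change, and the algorithm pays for every change of its selection. The
constraints have to hold exactly at all times.

The usual tools for such problems, sensitivity and Graver bounds, lose a factor
exponential in $d$. We give a randomized algorithm whose competitive ratio
against an oblivious adversary is \emph{linear} in $d$ and polylogarithmic in
the number of available options, the largest coefficient and the largest cost of
a change. We show that the linear dependency on $d$ is necessary. As an
application, we obtain a randomized $O(k^3 \log^8 n)$-competitive algorithm for
online balanced graph repartitioning with $n$ nodes and clusters of size $k$,
for arbitrary requests and without resource augmentation. For $k \geq 3$, the
published bounds in this setting are at least linear in the number of clusters.
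Our algorithms are not computationally efficient.

The proof replaces the Graver basis by a small family of tournaments that
describes a solution even when some of its blocks are still unknown.
\end{abstract}


\section{Introduction}

The starting point of this paper is the \emph{online balanced graph
repartitioning problem} of Avin et al.~\cite{AvLoPS16}. There are
$n = \ell \cdot k$ nodes, kept in $\ell$ clusters of exactly $k$ nodes, and
pairs of nodes are requested one after another. A request costs one unit if its
nodes are apart, and so does moving a node to another cluster. Nodes model
virtual machines and clusters model servers. The regime of interest therefore
has many small clusters, and the main question is how the performance has to
deteriorate with $\ell$.

Much of the difficulty comes from the lack of free room. Whether given groups of
nodes fit into the clusters is an integer feasibility problem with $k$
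equations, and an algorithm has to follow its solutions as the groups change. We
study this task in general. An \emph{online integer program} has $N$
\emph{blocks}. Each block offers some \emph{options}, and each option carries a
vector from $\Z^d$. An algorithm selects one option per block, so that the sum
of their vectors lies in a \emph{target set}. Over time, options arrive and
expire and the target set changes. The algorithm pays the weight of a block
whenever it changes its choice there. These are $N$-fold integer
programs~\cite{DeHeOW08} with $d$ linking constraints whose local solutions are
listed explicitly.

For both problems, we measure an algorithm by its competitive
ratio~\cite{BorEl-98}. That is, we compare its expected cost with the cost of an
offline optimum \OPT that obeys the same constraints.

\subsection{Sensitivity-Based Approach}

The natural reaction to a change is to move to a nearby feasible solution. The
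cost of one such move is governed by the sensitivity of the program, or by the
norms of its Graver basis elements. Bienkowski et al.~\cite{BiBKRSV21} used this
approach to obtain a deterministic $(\ell \cdot 2^{O(k)})$-competitive algorithm
for repartitioning. Earlier, Sanders et al.~\cite{SaSiSk09} used it for
scheduling with bounded migration.

Bounds on single moves are inherently exponential. This is known for programs
with $d$ constraints~\cite{BeJaLa20} and was recently shown for the migration
factor in makespan scheduling~\cite{Migr26}. Such lower bounds do not settle the
competitive ratio, however, as \OPT may have to make the same expensive moves.
The real issue is whether an online algorithm can find, among many distant
solutions, one that will remain cheap to repair.

\subsection{Related Work}

For repartitioning, the other known general bound is
$O(\ell^2 \cdot k^2)$~\cite{AvLoPS16}. The ratio is constant for
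$k = 2$~\cite{AvBLPS20}, while for $k \geq 3$ every deterministic algorithm has
ratio $\Omega(\ell \cdot k)$~\cite{PaPaSc21}. For two clusters, Bienkowski and
Schmid~\cite{BieSch24} gave a randomized $\tilde{O}(n^{7/4})$-competitive
algorithm. We know of no published randomized improvement for many clusters in
this model.

More is known when the online algorithm has larger clusters than \OPT. For a
fixed $\epsilon > 0$, capacity $(2+\epsilon) \cdot k$ allows the ratio
$O(k \log k)$~\cite{AvBLPS20}, and capacity $(1+\epsilon) \cdot k$ allows
$O(\ell \cdot k \log k)$~\cite{RajWas22}. Polylogarithmic ratios were obtained
by combining augmentation with restricted inputs, namely in the learning
variant~\cite{HeNeRS21} and for ring demands~\cite{RaScZa23,BaBiET26}.

An online integer program is a metrical task system whose states are the
selections. The general algorithm for such systems~\cite{BuCoLL21} is
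log-squared competitive in the number of states, which here means a ratio at
least quadratic in $N$. Gupta et al.~\cite{GuTaWi14} maintain a base of a
matroid with a polylogarithmic ratio. Bhattacharya et al.~\cite{BhBuLS23}
achieve a logarithmic ratio for packing-covering programs, but their solutions
are fractional and violate the packing constraints by a factor of $1+\epsilon$.

\subsection{Our Contribution}

Suppose that at most $M$ options are available at any time, that all vector
entries have absolute value at most $\Delta$, and that block weights are
integers between $1$ and $W$. Our main result (\autoref{thm:main}) is a
randomized algorithm for online integer programs whose competitive ratio against
an oblivious adversary is
\[
  O\big(d \cdot \log(M \Delta W) \cdot \log^6 (M W)\big)\,.
\]
The vectors and target sets are otherwise arbitrary, no constraint is ever
violated, and the ratio does not depend on the length of the input. The same
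bound holds if options also carry changing non-negative costs
(\autoref{cor:costs}). No randomized algorithm has ratio below $d/30$
(\autoref{thm:lower}). Randomization is necessary: the case $d = 1$ contains
paging, for which the deterministic ratio is $\Omega(N)$~\cite{SleTar85}.

For repartitioning, this yields a randomized $O(k^3 \log^8 n)$-competitive
algorithm (\autoref{thm:clustering}). Compared with $\ell \cdot 2^{O(k)}$, the
dependency on $\ell$ becomes polylogarithmic and the dependency on $k$ becomes
polynomial. The bound is below the deterministic lower bound once
$\ell \gg k^2 \log^8 n$. It gives nothing new for a few large clusters, and we
do not determine the right exponent of $k$.

Other problems fit the model directly. Assume that at most $N$ items or jobs are
present at a time and that all data are integers polynomial in~$N$. With $d = 2$
(size and profit), one can keep an \emph{exactly optimal} knapsack under
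arrivals and departures, with an $O(\log^7 N)$-competitive number of changes.
With $d = m$, one can keep a schedule of exactly optimal makespan on $m \leq N$
unrelated machines, with an $O(m \log^7 N)$-competitive number of placements,
removals and migrations. As in~\cite{BiBKRSV21}, we place no limit on the
computation of an algorithm.

Our algorithm guesses a \emph{center}, a selection that stays close to a cheap
solution for a while, and recurses in a ball of half the radius. The point is
that $2^{\tilde{O}(d)}$ candidate centers suffice, whatever the radius. To show
this, we combine an exchange argument in the spirit of Eisenbrand and
Shmonin~\cite{EisShm06} with the disambiguation of partial concept classes due
to Alon et al.~\cite{AlHaHM21}. We avoid options that are about to expire by
sampling and doubling, as in Clarkson's algorithm~\cite{Clarks95} and in online
set cover~\cite{AlAABN09}. Guesses are combined by multiplicative
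weights~\cite{BluBur00}, level by level as in algorithms for task systems on
trees~\cite{BaBlBT97}.


\section{Preliminaries}

The offline part of an online integer program consists of positive integers $d$,
$\Delta$, $W$, $N$ and $M \geq \max\{N,2\}$, and of block weights
$w_1, \ldots, w_N \in \{1,\ldots,W\}$. An option $e$ belongs to one block,
inherits its weight $w(e)$ from that block, and has a vector
$\veca(e) \in \{-\Delta,\ldots,\Delta\}^d$. A \emph{selection} $x$ consists of
one option $x_i$ from each block $i$. The distance $\dist(x,y)$ is the total
weight of the blocks with $x_i \neq y_i$. We write $w(Y)$ for the total weight
of a set $Y$ of options.

Step $t$ reveals a set $E_t$ of at most $M$ available options and a target set
$Q_t \subseteq \Z^d$. The options of $E_{t-1} \setminus E_t$ \emph{expire} in
step $t$. They never return, although identical ones may arrive as new options.
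A selection $x$ is \emph{feasible} in step $t$ if all its options are in $E_t$
and $\sum_i \veca(x_i) \in Q_t$. We assume that such a selection always exists.
Having seen step $t$, an algorithm outputs a feasible selection $x^t$ and, for
$t \geq 2$, pays $\dist(x^{t-1},x^t)$.

In repartitioning, a request is served first, and then the algorithm may move to
any mapping with $k$ nodes in each cluster. In both problems, a randomized
algorithm is $\gamma$-competitive if
$\E[\ALG] \leq \gamma \cdot \OPT + \beta$ for every fixed input, where $\beta$
depends only on the offline parameters.


\section{Repartitioning as an Online Program}
\label{sec:reduction}

Assume $k \geq 2$. We maintain \emph{components} of nodes, initially singletons,
each holding a set of edges. When $(u,v)$ is requested in step $t$, we merge the
components of $u$ and $v$ (if they differ) and add the edge $uv$ with
\emph{stamp} $t$. If the result has more than $k$ nodes, we \emph{dissolve} it
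as in~\cite{AvBLPS20}: its edges are discarded and its nodes become singletons.
Note that the components depend on the requests only.

For a component $S$ and an integer $s \geq 0$, let $\calP(S,s)$ be the partition
of $S$ into the connected parts formed by its edges with stamps greater than
$s$. These partitions form a chain under refinement, so at most $|S|$ of them
are distinct.

Our program has one step per request, dimension $d = k$ and the fixed target set
$\{\ell \cdot \vecu_k\}$, where $\vecu_a$ is the $a$-th unit vector. It has
$2n$ blocks of weight $1$. A \emph{null} option has vector $\veczero$.
\begin{itemize}
\item There is a \emph{node block} for each node $v$. If $v$ is the smallest
node of its component $S$ (in a fixed order), then the options are the distinct
partitions $\calP(S,s)$, and the vector of a partition $\calP$ is
$\sum_{P \in \calP} \vecu_{|P|}$. Otherwise, the block has just a null option.
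\item There are $n$ \emph{joint blocks}. Each permanently offers a null option
and, for all $a,b \geq 1$ with $a + b \leq k$, a \emph{joint} $(a,b)$ with
vector $\vecu_{a+b} - \vecu_a - \vecu_b$. (Such columns are used
in~\cite{BeDeJR21} to compress configuration programs.)
\end{itemize}
An option of a node block expires when it no longer satisfies this description.
A partition also expires when the current request joins two of its parts; if it
still satisfies the description, it is replaced by a new copy. We may take
$\Delta = k$ and $M = n \cdot (k^2+2)$. The parts of the selected partitions are
called \emph{pieces}. They partition the set of all nodes.

\begin{lemma}
\label{lem:to_mapping}
An online solution of the program with cost $C$ yields an online repartitioning
with cost at most $(2k+1) \cdot C + n + 1$.
\end{lemma}

\begin{proof}
Give each piece $P$ a \emph{plug} of size $|P|$ and each cluster a \emph{socket}
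of size $k$. Give each selected joint $(a,b)$ a plug of size $a+b$ and two
sockets of sizes $a$ and $b$. Feasibility means that there are equally many
plugs and sockets of each size, so we can connect them by a size-preserving
bijection. Sizes grow as we pass through a joint. Hence we obtain a forest whose
leaves are pieces and whose roots are clusters, and a plug of size $a$ has
exactly $a$ nodes below it. This maps $k$ nodes to each cluster and keeps every
piece together.

When the selection changes, we remove the plugs and sockets of the changed
blocks and add the new ones. We keep all surviving connections and connect the
rest arbitrarily by size. A node moves only if it lies below a new connection,
and the plug of such a connection either is new or has lost its socket. A
changed block adds plugs of total size at most $k$ and removes sockets of total
size at most $k$. Thus, at most $2k$ nodes move per changed block.

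A request inside a current piece is free. Any other request makes a selected
option expire: it joins two parts of a selected partition, or merges two
components, or dissolves two components of which one has at least two nodes. So
the requests cost at most $C$, apart from the first step, which costs at most
$n+1$ in total.
\qed
\end{proof}

\begin{lemma}
\label{lem:offline}
If the requests can be served at cost $\OPT$, then the program has a solution of
cost $O(k \log k) \cdot (\OPT + n)$.
\end{lemma}

\begin{proof}
For each unit paid by \OPT in step $t$, create a \emph{mark} with stamp $t$. Put
it in the component containing the moved node or the paid request, after the
merge of step $t$ and before a possible dissolution. Marks are inherited and
discarded like edges. Let $s(S)$ be the largest stamp of a mark in $S$, or $0$
if there is none. If an edge of $S$ has a stamp greater than $s(S)$, then \OPT
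did not pay for it and has not moved its ends since. Hence every part of
$\calP(S,s(S))$ lies in one cluster of \OPT. We select these partitions.

Call a dissolved set or a final component, together with its edges and marks, a
\emph{generation}. It has at most $2k$ nodes. A dissolved set is connected and
does not fit in a cluster, so it contains a mark. Thus, there are at most
$\OPT + n$ generations.

Label each piece by the threshold $s$ that defines it. In a generation with $m$
marks, at most $m+1$ thresholds occur. For each of them, the pieces are
connected parts of a growing graph on at most $2k$ nodes, so there are fewer
than $4k$ of them. Within a generation, the threshold applied to a node never
decreases, so each labeled piece is created and destroyed at most once. This
gives $O(k) \cdot (\OPT + n)$ creations and destructions. A node block changes
only in a merge, in a dissolution, or when a labeled piece of its component is
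destroyed. Merges and dissolutions change $O(k)$ blocks per generation. Node
blocks therefore cost $O(k) \cdot (\OPT + n)$.

It remains to select the joints. For each cluster, fix a balanced binary tree
with $k$ leaves and assign a separate joint block to each inner vertex. The
nodes that \OPT keeps in the cluster occupy the leaves, and arriving nodes take
the vacated ones. Put the value $|P|$ at the leaf of the smallest node of each
piece $P$, and $0$ at the other leaves. An inner vertex whose subtrees have
total values $a$ and $b$ selects the joint $(a,b)$ if both are positive, and the
null option otherwise. The vectors of the pieces and joints of a cluster then
sum to $\vecu_k$, so the selection is feasible. Creating or destroying a piece,
or moving a node, changes $O(1)$ leaf values and hence $O(\log k)$ joint blocks.
\qed
\end{proof}


\section{Algorithm for Online Programs}

We return to general programs. Throughout this section, we use
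\[
  \lambda = \lceil \log_2 (2MW) \rceil\,, \quad
  B = \lceil d \log_2 (2N\Delta+1) + \log_2 (NW+1) \rceil\,, \quad
  h = 4 B \lambda^2\,.
\]
Note that $\lambda \geq 2$ and $h \geq 16$. We first describe the task solved at
one level of the recursion.

\begin{definition}[Sessions and agents]
A \emph{session} consists of an interval of steps, a \emph{list} $L$, which is a
set of options that have appeared by its first step, and a \emph{center} $c$,
which is a selection with all options in $L$.

An \emph{$r$-agent} is a randomized online algorithm whose input is a
chronological sequence of disjoint sessions. It learns $L$ and $c$ when a
session starts, and it does not know when the session will end. In each step, it
either outputs a feasible selection within distance $3r$ of the center or
\emph{fails} for good. Failure depends only on the input, not on random bits.
The \emph{cost} of the agent is the expected total distance between its
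consecutive outputs within sessions, or $\infty$ if it fails.
\end{definition}

The center need not be feasible, and its options may have expired. The first
step of a session is free. For the analysis, we fix a finite set $F$ of options,
unknown to the agents; eventually, it will consist of the options used by \OPT.

\begin{definition}[Witness]
An \emph{$r$-witness} of a session is a sequence of feasible selections $x^t$,
one for each of its steps, that use only options from $L \cup F$ and satisfy
$\dist(x^t,c) \leq r$. Its \emph{activity} is the sum of
\[
  \dist(x^{t-1},x^t) + w\big(L \cap (E_{t-1} \setminus E_t)\big)
\]
over all steps $t$ of the session except the first one. A witness of an input
consists of witnesses of all its sessions, and its activity is the sum of
theirs.
\end{definition}

The next three subsections prove the following lemma. Its essential feature is
that the activity grows only additively from one level to the next.

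\begin{lemma}
\label{lem:recursion}
There are an absolute constant $\kappa$ and $r$-agents $\calA_r$, for
$r = 1/2, 1, 2, 4, \ldots$, such that the following holds for every $F$. Assume
that an input with $S \geq 1$ sessions has an $r$-witness of activity $A$, and
let $\bar{A} = A + \kappa \lambda \cdot w(F)$. Then the cost $C$ of $\calA_r$ on
this input is finite. If $r = 1/2$, then $C = 0$. If $r \geq 1$, then there is
an input with $S' \geq 1$ sessions and an $(r/2)$-witness of activity at most
$\bar{A}$, on which $\calA_{r/2}$ has cost $C'$, such that
\[
  S' r \leq S r + 4 \bar{A}
  \qquad \text{and} \qquad
  C \leq (1 + 2/\lambda) \cdot C' + O(h \lambda) \cdot (S r + \bar{A})\,.
\]
\end{lemma}

\subsection{Using Tournaments}

Fix a set $E$ of at most $M$ options, a linear order on it, and a selection $c$.
Extend the vector of each option $e$ of block $i$ by one coordinate, equal to
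$0$ if $e = c_i$ and to $w_i$ otherwise. A sum of at most $N$ extended vectors
takes at most $2^B$ values.

\begin{definition}[Canonical choice]
A \emph{menu} assigns to some of the blocks $i$ a non-empty set
$K_i \subseteq E$ of their options. A choice $y \in \prod_i K_i$ is
\emph{canonical} if it is lexicographically first among the choices from this
menu with the same sum of extended vectors.
\end{definition}

A \emph{tournament} specifies, for each pair of distinct options of $E$ from the
same block, which of them \emph{beats} the other.

\begin{lemma}
\label{lem:tournaments}
There is a family $\calT$ of at most $2^h$ tournaments, depending only on $E$,
its order and $c$, with the following property. For every menu and every
canonical choice $y$ from it, there is a tournament in $\calT$ in which each
$y_i$ beats all other options of $K_i$.
\end{lemma}

\begin{proof}
A menu and a canonical choice $y$ define a \emph{partial} tournament, which
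orients just the pairs $\{y_i,e\}$ with $e \in K_i \setminus \{y_i\}$, in favor
of $y_i$. Let $\calH$ be the set of these partial tournaments. A subset of
$\calH$ \emph{shatters} a set $Z$ of pairs if each of the $2^{|Z|}$
orientations of $Z$ is contained in one of its members.

We claim that a set $Z$ shattered by $\calH$ has at most $B$ pairs. If a member
of $\calH$ orients two pairs from one block, then their common option wins both.
Hence the pairs of $Z$ lie in distinct blocks. If $|Z| > B$, then two different
choices $v$ and $v'$ of winners in $Z$ have the same sum of extended vectors.
Let $v'$ be the lexicographically smaller one, and take a menu and a canonical
$y$ that realize $v$. Both options of each pair of $Z$ are on this menu.
Replacing $v$ by $v'$ in $y$ gives a smaller choice with the same sum, a
contradiction.

The rest is the argument of Alon et al.~\cite{AlHaHM21}. For
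$\calH' \subseteq \calH$, let $\sh(\calH')$ be the number of sets that it
shatters. There are fewer than $2^{2\lambda}$ pairs, so
$\sh(\calH) \leq 2^{2B\lambda}$. For a fixed pair, let $\calH'_0$ and $\calH'_1$
consist of the members of $\calH'$ orienting it one way and the other. A set
shattered by either of them avoids this pair and is shattered by $\calH'$. If it
is shattered by both, then $\calH'$ also shatters it with the pair added. Thus,
$\sh(\calH'_0) + \sh(\calH'_1) \leq \sh(\calH')$.

To extend a given member of $\calH$ to a tournament, start with
$\calH' = \calH$ and scan all pairs in a fixed order. The \emph{default}
orientation of a pair is the one whose subset of $\calH'$ shatters more sets,
with ties broken in a fixed way. If the given member orients the pair against
the default, we make an \emph{exception}: we use its orientation and replace
$\calH'$ by the corresponding subset. Otherwise, we use the default and keep
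$\calH'$. Each exception at least halves $\sh(\calH')$, and
$\sh(\calH') \geq 1$ because $\calH'$ always contains the given member. So there
are at most $2B\lambda$ exceptions. The set of exceptions determines the
tournament, and there are at most $(2^{2\lambda})^{2B\lambda} = 2^h$ such sets.
\qed
\end{proof}

\subsection{Finding a New Center}

Fix $r \geq 1$, a session with list $L$ and center $c$, and a step $t$ of this
session. Let $E = E_t$ and let $\calT$ be given by \autoref{lem:tournaments}. A
block or an option is \emph{light} if its weight is at most $r/h$, and
\emph{heavy} otherwise. Assume that every option $e \in E$ has a \emph{rate}
$p(e) \in [0,1]$. For $Y \subseteq E$, we write $p(Y) = \sum_{e \in Y} p(e)$ and
call $\mu(Y) = \sum_{e \in Y} w(e) \cdot p(e)$ the \emph{mass} of $Y$.

We will sample options according to their rates and let a tournament pick the
new center among the listed and sampled options. If this does not work, we will
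raise the rates of the options that do best in the tournament.

\begin{definition}[Challengers and favorites]
Fix a tournament $T$. An option $e \in E$ of a light block $i$ is a
\emph{challenger} if $c_i \notin E$ or $e$ beats $c_i$. A challenger $e$ is a
\emph{favorite} if $e$ and the challengers that beat it have total rate at most
$16$. The set of favorites is denoted by $V_T$.
\end{definition}

\begin{lemma}
\label{lem:samples}
There is a family $\calR$ of at most $2M+1$ subsets of $E$, depending only on
$E$, $c$, $\calT$, $p$ and $r$, with the following property. For every
$D \subseteq E$ and every selection $x$ from $E$ with $\dist(x,c) \leq r$, some
$R \in \calR$ satisfies all of the following.
\begin{enumerate}
\item[(a)] $R$ contains all options of rate $1$, and
$w(R \cap D) \leq 4 \mu(D)$.
\item[(b)] For every $T \in \calT$ with $\mu(V_T) > 1024\,r$, the blocks in
which $R$ meets $V_T$ have total weight greater than $2r$.
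\item[(c)] For every $T \in \calT$, the blocks $i$ in which $x_i$ is a
challenger, is outside $V_T \cup R$, and beats all options of $R$ in block $i$,
have total weight less than $r/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each $e \in E$ into $R$ independently with probability $p(e)$. By Markov's
inequality, (a) fails with probability at most $1/4$. For (b) and (c), fix $T$.
In both cases, the total weight in question is a sum of independent variables
with values in $[0,r/h]$, one per light block.

For (b), let $Y$ be the set of favorites in one block. For each $e \in Y$,
multiply the inequality defining a favorite by $p(e)$, and add these up. Each
pair from $Y$ is counted once, so $p(Y)^2/2 \leq 16\,p(Y)$, that is,
$p(Y) \leq 32$. Hence $R$ meets $Y$ with probability at least
$1 - \e^{-p(Y)} \geq p(Y)/64$. If $\mu(V_T) > 1024\,r$, the expected total
weight exceeds $16r$. By the Chernoff bound, the total weight is at most half of
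its expectation with probability at most $\e^{-16r/(8r/h)} = \e^{-2h}$.

For (c), a challenger $x_i$ differs from $c_i$, so the relevant blocks have
total weight at most $r$. If the challenger $x_i$ is not a favorite, then $R$
avoids it and all options beating it with probability at most $\e^{-16}$. The
expected total weight is thus at most $\e^{-16} r$. By the Chernoff bound, the
total weight reaches $r/8$ with probability at most
$(8\e^{-15})^{h/8} \leq \e^{-h}$.

As $2^h (\e^{-2h} + \e^{-h}) \leq 1/4$, the set $R$ works for a given pair
$(D,x)$ with probability at least $1/2$. There are at most $4^M$ such pairs, so
with positive probability $2M+1$ independent samples contain a suitable set for
each of them.
\qed
\end{proof}

A tournament $T \in \calT$ and a set $R \in \calR$ define a new list
$L' = L \cup R$ and a new center $c'$. Namely, $c'_i$ is the option of
$L' \cap E$ in block $i$ that beats all other such options; if there is none,
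then $c'_i = c_i$. All these objects are known in step $t$.

Now fix an $r$-witness $(x^s)$ of the session and an interval $I = [t,t']$
inside it. Let $D$ be the set of options of $E$ that expire in steps
$t+1,\ldots,t'$, and let
\[
  \load(I) = \sum_{s=t+1}^{t'} \dist(x^{s-1},x^s) + w(L \cap D) + 4\mu(D)\,.
\]

\begin{lemma}
\label{lem:window}
Assume that $\load(I) \leq r/4$ and that every heavy option of $x^t$ is in $L$
or has rate $1$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] For some $T \in \calT$ and $R \in \calR$, we have
$\dist(c,c') \leq 3r/2$, and the session on $I$ with list $L'$ and center $c'$
has an $(r/2)$-witness of activity at most $\load(I)$.
\item[(ii)] For some $T \in \calT$, we have $\mu(V_T) \leq 1024\,r$, and the
options of $V_T \cap F$ with rate below $1$ have total weight at least $r/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $R$ from \autoref{lem:samples} for $D$ and $x = x^t$. Call a block
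\emph{quiet} if the witness does not change in it during $I$ and it contains no
option of $L' \cap D$. By (a), the other blocks have total weight at most
$\load(I) \leq r/4$.

For each quiet block $i$, let $K_i$ consist of $x_i$ and of the options of
$L' \cap E$ in this block. All of them are available throughout $I$. Let $y$ be
the canonical choice from this menu whose extended sum equals that of $x$ on the
quiet blocks. Let $T \in \calT$ be a tournament for $y$, as in
\autoref{lem:tournaments}.

For $s \in I$, let $y^s$ agree with $y$ on the quiet blocks and with $x^s$
elsewhere. Then $y^s$ and $x^s$ have the same extended sum, so $y^s$ is feasible
and $\dist(y^s,c) \leq r$. Moreover, $y^s$ uses only options of $L' \cup F$, and
it changes exactly as $x^s$ does. By~(a), its activity with respect to $L'$ is
at most $\load(I)$.

If block $i$ is quiet and $y_i \in L'$, then $c'_i = y_i$ by the choice of $T$.
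Call the remaining quiet blocks \emph{missed}. If their total weight is at most
$r/4$, then $\dist(y^s,c') \leq r/2$ for all $s \in I$, and hence
$\dist(c,c') \leq 3r/2$. This gives (i).

Assume now that their total weight exceeds $r/4$. In a missed block, we have
$y_i = x_i \notin L \cup R$. Thus $x_i$ belongs to $F$, has rate below $1$, and
is therefore light. It beats all options of $L' \cap E$ in its block. These
include the options of $R$, and also $c_i$ if $c_i \in E$, so $x_i$ is a
challenger. By (c), the missed blocks with $x_i \in V_T$ have total weight at
least $r/8$.

Finally, if block $i$ is quiet and $y_i = c_i$, then no option of $R$ beats
$c_i$, so $R$ does not meet $V_T$ in this block. The remaining blocks have total
weight at most $r/4 + r \leq 2r$. By (b), $\mu(V_T) \leq 1024\,r$, which gives
(ii).
\qed
\end{proof}

\subsection{Constructing the Agents}

The right tournaments and samples depend on the future. We let an agent read
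them from an advice string, and we remove the advice by the following standard
lemma (cf.~\cite{BluBur00,GeVoWi10}).

\begin{lemma}
\label{lem:combine}
Let an $r$-agent $\calB_\sigma$ be given for every finite binary string
$\sigma$. There is an $r$-agent whose cost, for every input and every $\sigma$,
is at most $1 + 1/\lambda$ times the cost of $\calB_\sigma$, plus
$12\,r\lambda \cdot (2|\sigma|+1)$.
\end{lemma}

\begin{proof}
Number the steps of the input consecutively. Let $g_t(\sigma)$ be the expected
cost of $\calB_\sigma$ in step $t$, or $\infty$ if it has failed. Let
$\eta = 1/(6r\lambda)$, and set $z_0(\sigma) = 2^{-2|\sigma|-1}$,
$z_t(\sigma) = z_{t-1}(\sigma) \cdot \e^{-\eta g_t(\sigma)}$ and
$Z_t = \sum_\sigma z_t(\sigma)$. Note that $Z_0 = 1$.

We follow one agent at a time, initially drawn according to $z_0$. In step $t$,
we fail if $Z_t = 0$. Otherwise, we keep the current $\sigma$ with probability
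$\e^{-\eta g_t(\sigma)}$, and else redraw it according to $z_t/Z_t$. By
induction, the current string has distribution $z_t/Z_t$, and it is independent
of the agents' random bits. A step with a redraw costs at most $6r$. Using
$v\e^{-v} \leq 1 - \e^{-v}$, the expected cost of step $t$ is at most
\[
  \Big(\frac{1}{\eta} + 6r\Big) \cdot
  \sum_\sigma \frac{z_{t-1}(\sigma)}{Z_{t-1}}
  \Big(1 - \e^{-\eta g_t(\sigma)}\Big)
  \leq 6r(\lambda+1) \cdot \ln \frac{Z_{t-1}}{Z_t}\,.
\]
The sum over $t$ telescopes, and
$\ln (1/Z_t) \leq 2|\sigma| + 1 + \eta \sum_{s \leq t} g_s(\sigma)$.
\qed
\end{proof}

The agent $\calA_{1/2}$ outputs the center while it is feasible, and fails
otherwise. For $r \geq 1$, we obtain $\calA_r$ by applying
\autoref{lem:combine} to the following agents $\calB_\sigma$.

Agent $\calB_\sigma$ stores rates of options, which are $0$ on arrival and
persist between sessions. It also stores a \emph{record}, which is an initially
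empty input for $\calA_{r/2}$. It splits each session into \emph{windows}. In
the first step $t$ of a window, it reads from $\sigma$ any number of
instructions of two kinds.
\begin{itemize}
\item A \emph{promotion} names an option of $E_t$ and sets its rate to $1$. It
takes $O(\lambda)$ bits.
\item A \emph{boost} names $T \in \calT$ and replaces $p(e)$ by
$\min\{1,\, 2p(e) + 1/M\}$ for all $e \in V_T$. It takes $O(h)$ bits.
\end{itemize}
Then it reads $T \in \calT$, $R \in \calR$ and an integer $q \geq 0$ written in
unary, which takes $O(h) + q$ bits, and it computes $L'$ and $c'$. It fails if
$\sigma$ is malformed or exhausted, or if $\dist(c,c') > 3r/2$.

During the window, $\calB_\sigma$ follows $\calA_{r/2}$, run on the record and
then on a new session that starts in step $t$ with list $L'$ and center $c'$.
(It fails if $\calA_{r/2}$ fails by step $t$.) Its outputs are thus within
distance $3r/2 + 3r/2 = 3r$ of $c$. Let $G(s)$ be the cost of $\calA_{r/2}$ in
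the new session up to step $s$, and let $u = 24\,r\lambda^2$. The window lasts
as long as the current session continues and $G(s) < (q+1) \cdot u$. As $G(s)$
is an expectation, it does not depend on random bits, and it can be evaluated
before acting in step $s$. When the window ends, the new session is appended to
the record, \emph{truncated} after the first step with $G(s) \geq q \cdot u$, if
there is one.

In this way, the advice specifies the end of a window by a cost instead of a
time, which keeps its length independent of the number of steps. The truncation
hides from $\calA_{r/2}$ the steps by which the window overshoots.

\begin{proof}[of \autoref{lem:recursion}]
We use induction on $r$. A $(1/2)$-witness always equals the center, which
settles the case $r = 1/2$. For $r \geq 1$, we construct a good string $\sigma$
window by window, ensuring that the record has an $(r/2)$-witness.

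Consider a window starting in step $t$. First, promote all heavy options of
$x^t$ that are outside $L$ and have rate below $1$. Let $I = [t,t']$ be the
longest interval in the current session with $\load(I) \leq r/4$; it exists
because $\load([t,t]) = 0$. Apply \autoref{lem:window}. If (i) does not hold,
perform the boost given by (ii), recompute $I$ for the new rates, and repeat.

An option reaches rate $1$ after at most $\lambda$ boosts. Hence there are at
most $8\lambda \cdot w(F)/r$ boosts over the whole input, and in particular the
repetition ends. Each boost adds mass at most
$\mu(V_T) + w(V_T)/M \leq 1025\,r$. Each promotion concerns a different heavy
option of $F$, so there are at most $h \cdot w(F)/r$ promotions, and they add
mass at most $w(F)$. Setting $\kappa = 4 \cdot 8201$, the total mass ever added
is at most $\kappa\lambda \cdot w(F)/4$.

Once (i) holds, we use its $T$ and $R$. The record followed by the new session
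on $I$ has an $(r/2)$-witness, so $G(t')$ is finite by induction. We set
$q = \lfloor G(t')/u \rfloor$. Then the window contains all of $I$, while its
recorded part is a prefix of $I$. This prefix has an $(r/2)$-witness of activity
at most $\load(I)$. The cost of $\calA_{r/2}$ in the window exceeds its cost in
the recorded part by less than $u$.

The final record is the input claimed by the lemma. Let $S'$ be the number of
its sessions, that is, the number of windows, and let $C'$ be the cost of
$\calA_{r/2}$ on it. Extend each interval $I$ by one step, unless it reaches the
end of its session. A load ignores the changes and expirations in the first step
of its interval, so none of them is counted in two of the resulting loads. Since
each option expires only once and rates never decrease, these loads sum to at
most $A + \kappa\lambda \cdot w(F) = \bar{A}$. This bounds the activity of the
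witness of the record. Furthermore, at least $S' - S$ intervals were extended,
and each of them has load above $r/4$. Therefore, $S' r \leq S r + 4\bar{A}$.

The first step of a window costs at most $6r$, so the cost of $\calB_\sigma$ is
at most $C' + S' \cdot (u + 6r)$. By the bounds on the numbers of boosts and
promotions,
\[
  |\sigma| \leq C'/u + O(h) \cdot \big(S' + \lambda \cdot w(F)/r\big)\,.
\]
We have $24\,r\lambda \cdot C'/u = C'/\lambda$ and $u = O(r h \lambda)$. Thus,
\autoref{lem:combine} gives
\[
  C \leq (1 + 2/\lambda) \cdot C'
  + O(h\lambda) \cdot \big(S' r + \lambda \cdot w(F)\big)\,,
\]
and the lemma follows from the bound on $S' r$.
\qed
\end{proof}

\subsection{Competitive Ratio}

\begin{theorem}
\label{thm:main}
Consider online integer programs of dimension $d$ with at most $M$ options
available at a time, entries bounded by $\Delta$ in absolute value, and block
weights in $\{1,\ldots,W\}$. They admit a randomized algorithm that is
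$O(d \cdot \log(M\Delta W) \cdot \log^6(MW))$-competitive against an oblivious
adversary.
\end{theorem}

\begin{proof}
Let $J = \lceil \log_2 (NW) \rceil \leq \lambda - 1$. We run $\calA_{2^J}$ on a
single session covering the whole input. Its center is any selection from $E_1$,
and its list consists of the options of this center. Let $F$ be the set of
options used by \OPT, and let $\Phi = \OPT + NW$. Then $w(F) \leq \Phi$, and the
selections of \OPT form a $2^J$-witness of activity at most $\Phi$.

Applying \autoref{lem:recursion} for $j = J, \ldots, 0$, we obtain an input for
each agent $\calA_{2^j}$, with $S_j$ sessions and cost $C_j$. Each application
raises the activity by at most $\kappa\lambda\Phi$, so all the values $\bar{A}$
are at most $A^* = (1 + \kappa\lambda^2) \cdot \Phi$. We have
$S_J 2^J \leq 2\Phi$ and $S_{j-1} 2^{j-1} \leq S_j 2^j/2 + 2A^*$, and thus
$S_j 2^j \leq 4A^*$ for all $j$. Consequently,
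\[
  C_j \leq (1 + 2/\lambda) \cdot C_{j-1} + O(h\lambda) \cdot A^*
  \qquad \text{and} \qquad C_{-1} = 0\,.
\]
There are at most $\lambda$ levels and $(1+2/\lambda)^\lambda \leq \e^2$. Hence
$C_J = O(h\lambda^2) \cdot A^* = O(B\lambda^6) \cdot (\OPT + NW)$.
\qed
\end{proof}

The next corollary follows by a standard reduction (cf.~\cite{GuTaWi14}).

\begin{corollary}
\label{cor:costs}
\autoref{thm:main} remains true if each step also reveals a finite non-negative
service cost for every available option, and both the algorithm and \OPT pay the
service costs of the options that they select in this step.
\end{corollary}

\begin{proof}
Split each step into identical substeps with service costs at most $1$. Replace
an option $e$ by a new copy just before the cost accumulated by its current copy
would exceed $w(e)$. Run the algorithm on the copies, ignoring service costs.
Each copy accumulates at most its weight, so the service cost of the algorithm
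is at most its movement cost plus $NW$.

Two consecutive copies together accumulate more than $w(e)$. If \OPT holds $e$
for a period with service cost $C$, it therefore meets at most $2C/w(e) + 3$
copies. So the optimum on the copies is at most $3 \cdot \OPT + 3NW$. Finally,
in each original step we output the selection with the least service cost among
those of its substeps. This increases neither the service cost nor the movement
cost.
\qed
\end{proof}

For the program of \autoref{sec:reduction}, the ratio in \autoref{thm:main} is
$O(k \log^7 n)$. The program depends only on the requests, so its adversary is
oblivious. \autoref{lem:to_mapping} and \autoref{lem:offline} lose factors of
$O(k)$ and $O(k \log k)$, which gives our bound for repartitioning.

\begin{theorem}
\label{thm:clustering}
Online balanced graph repartitioning without resource augmentation admits a
randomized algorithm that is $O(k^3 \log^8 n)$-competitive against an oblivious
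adversary.
\end{theorem}


\section{Lower Bound for Online Programs}

For the programs in the next theorem, \autoref{thm:main} gives the ratio
$O(d \log^7 d)$. Its dependency on $d$ is thus optimal up to polylogarithmic
factors.

\begin{theorem}
\label{thm:lower}
For every $d \geq 1$, each randomized algorithm for online integer programs of
dimension $d$ has competitive ratio at least $d/30$. This holds for $N = 3d$,
$M = d^2 + 5d$, $\Delta = 2d$, unit weights and the fixed target set
$\{\veczero\}$.
\end{theorem}

\begin{proof}
Fewer than $2^{0.94 d}$ non-zero vectors of $\{0,1\}^{2d}$ have at most $d/5$
ones, as the binary entropy of $1/10$ is below $0.47$. Each of them lies in the
kernel modulo $2$ of a random binary $d \times 2d$ matrix with probability
$2^{-d}$. Hence, for some such matrix $H$, any two vectors of this kernel $K$
differ in more than $d/5$ coordinates. As $K$ has dimension at least $d$, there
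are $d$ coordinates on which a uniformly random vector of $K$ has independent
uniform bits.

For each column of $H$, create a block with two options: bit $1$, whose vector
is this column, and bit $0$, whose vector is $\veczero$. For each row $i$,
create a block with permanent options $-2j \cdot \vecu_i$ for $j = 0,\ldots,d$.
A choice of bits extends to a feasible selection if and only if it lies in $K$.

The input consists of independent phases. In the first step of a phase, all
missing options are replaced by new copies, and the adversary secretly draws a
uniformly random $z \in K$. In the next $d$ steps, it goes through the chosen
coordinates and lets the option that disagrees with $z$ expire. In each of these
steps, the algorithm holds the expiring option with probability $1/2$. It then
has to switch to another vector of $K$ and pay more than $d/5$. Its expected
cost per phase is thus at least $d^2/10$, whereas \OPT pays at most $3d$ by
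moving to $z$ at once.
\qed
\end{proof}


\end{document}
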